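# THE RADIUS OF CONVERGENCE OF THE COLUMN-UPDATING METHOD IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomes-Ruggiero and Martínez proved that the Column-Updating method in Hilbert space, with damping constant $M$ and a Jacobian restart every $q$ iterations, is locally convergent. For problems with normalized Lipschitz constant, their proof gives a radius of convergence of order $(1+M)^{-q}$. We prove that the worst-case radius is at least $cM^{-1}3^{-q/3}$ for all $M\ge1$. Quadratic examples show that, in infinite dimension, it is at most $C\sqrt{\log q}\,M^{-1}3^{-q/3}$ when $q\ge2$ and $M^2\ge2\log_2q+6$. For the undamped method in $\mathbb R^n$ with the maximum norm, $q\ge 2$ and $n\ge3q$, the worst-case radius is $3^{-q/3}$ up to absolute constant factors.

**Key words.** Quasi-Newton methods, column updating, restarts, radius of convergence, growth factor.

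## 1. INTRODUCTION

The Column-Updating method (CUM) of Martínez [8] solves $F(x)=0$ by correcting one column of an approximate Jacobian per iteration. The column is selected by the largest coordinate of the step. In 1992, Gomes-Ruggiero and Martínez [5] extended the method to Hilbert space. Their algorithm has two parameters: a constant $M$, which limits the size of the corrections, and a period $q$, after which the derivative is recomputed. They proved that it converges superlinearly from every point within some distance $\varepsilon$ of a regular solution.

Their purpose was to understand very large systems, and for that purpose the size of $\varepsilon$ matters. CUM lacks the bounded deterioration property of Broyden's method [3], and the estimate that replaces it in [5] loses a factor $1+M$ per iteration. The resulting $\varepsilon$ has order $(1+M)^{-q}$. Their implementation in $\mathbb R^n$ has $M=\sqrt n$, so this radius is about $n^{-q/2}$.

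Martínez [9] and, for the inverse method, Lopes and Martínez [7] later obtained further finite-dimensional results, including convergence without restarts in two variables. See also the survey [10]. We know of no published improvement of the above radius, and of no published upper bound for it.

Let $\rho$ be the worst-case radius for normalized problems, as defined in Section 2. We prove the following, with absolute constants $c,C>0$.

*a)* For all $M\ge1$ and $q\ge1$, in any dimension, $\rho\ge cM^{-1}3^{-q/3}$.

*b)* In infinite dimension, if $q\ge2$ and $M^2\ge2\log_2q+6$, then $\rho\le C\sqrt{\log q}\,M^{-1}3^{-q/3}$. The same bound holds in $\mathbb R^n$ with $M=\sqrt n$, if $q\ge2$ and $n\ge6q$. The examples are quadratic polynomial maps.

*c)* For the undamped method in $\mathbb R^n$ with the maximum norm, $c\,3^{-q/3}\le\rho\le C\,3^{-q/3}$ if $q\ge2$ and $n\ge3q$.

Thus the factor $M$ is lost only once between restarts, and each iteration costs a factor $3^{1/3}=1.4422\ldots$

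The choice of the column is a form of partial pivoting. This suggests a factor 2 per iteration, as in Wilkinson's analysis of Gaussian elimination [14]. However, the steps of CUM are not arbitrary: each one points approximately along the preceding correction. If all corrections lie on a line, the method can leave that line only after an iteration whose correction is negligible. This is the simplest case of the mechanism behind Gay's finite termination theorem [4]. A cycle of $m$ iterations then multiplies the size of the accumulated corrections by at most $m$, and $\max_m m^{1/m}=3^{1/3}$. Most of the proof of *a)* consists in showing, by volume estimates, that corrections in several independent directions cannot grow faster.

Section 2 contains the algorithm and the definition of $\rho$. The lower bound is proved in Section 3 and the examples are constructed in Section 4. Section 5 combines the two, and Section 6 records what remains open.

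## 2. STATEMENT OF THE ALGORITHM

We treat two settings together.

**(H)** $X$ is a real separable Hilbert space, of finite or infinite dimension, with orthonormal basis $e_0,e_1,\dots$, and $M\ge1$.

**(∞)** $X=\mathbb R^n$ with its canonical basis $e_0,\dots,e_{n-1}$ and the usual scalar product, $\|\cdot\|$ is the maximum norm, and $M=1$.

In both settings we write $\|x\|_\infty=\max_j|\langle e_j,x\rangle|$ and $(u\otimes v)x=\langle v,x\rangle u$. Let $F$ map an open convex set $\Omega\subset X$ into a Banach space, and put $J=F'$.

**ALGORITHM 2.1** ([5]). *Given $x^0$, repeat the following for $k=0,1,\dots$, stopping if $F(x^k)=0$. If $q$ divides $k$, set $B_k=J(x^k)$. Put*
$$s_k=-B_k^{-1}F(x^k),\qquad x^{k+1}=x^k+s_k .$$
*If $q$ does not divide $k+1$, choose a pivot $j_k$ with $|\langle e_{j_k},s_k\rangle|=\|s_k\|_\infty$ and set*
$$B_{k+1}=B_k+\theta_k\frac{F(x^{k+1})\otimes e_{j_k}}{\langle e_{j_k},s_k\rangle},\qquad \theta_k=\min\Big\{1,\frac{M\|s_k\|_\infty}{\|s_k\|}\Big\}.\tag{2.1}$$

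In setting (∞), and in Euclidean $\mathbb R^n$ with $M=\sqrt n$, we always have $\theta_k=1$. This is the *undamped* method.

**Assumptions on $F$.** We call $F$ *admissible* if it is continuously differentiable, $F(x^*)=0$, $\Omega$ contains the open unit ball about $x^*$, $J(x^*)$ has a bounded inverse, and
$$\|J(x^*)^{-1}(J(x)-J(x^*))\|\le\|x-x^*\|\qquad(x\in\Omega).\tag{2.2}$$
These are the assumptions of [5] after a change of scale. In the notation of that paper, and for a sufficiently large domain, our unit of length is $1/(L\|J(x^*)^{-1}\|)$.

The *worst-case radius* $\rho=\rho(X,M,q)$ is the largest number in $[0,1]$ with the following property. For every admissible $F$, every $x^0$ with $\|x^0-x^*\|<\rho$, and every resolution of ties between pivots, Algorithm 2.1 is well defined and either reaches $x^*$ or converges to it.

Throughout,
$$\gamma=3^{1/3},\qquad \beta=1.44<\gamma .$$
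Unless stated otherwise, $C$ and $\alpha$ denote positive absolute constants, which may change from line to line.

## 3. LOCAL CONVERGENCE RESULTS

**THEOREM 3.1.** *There is an absolute constant $c>0$ with the following property. In either setting, let $q\ge1$, let $F$ be admissible, and suppose that*
$$\|x^0-x^*\|\le cM^{-1}\gamma^{-q}.$$
*Then Algorithm 2.1 is well defined, and it either reaches $x^*$ or converges to it Q-superlinearly.*

The proof needs six lemmas. The first three concern convex bodies in dimension at most four. The other three use them to bound the corrections in an arbitrary normed space.

### Volume estimates

Write $[c]$ for the segment $[-c,c]$. For a vector $c$ and a functional $f$, write $cf$ for the operator $x\mapsto f(x)c$. A *body* is a compact convex subset of $\mathbb R^r$, symmetric about $0$, with nonempty interior. Let $\operatorname{ev}Z$ be the least volume of a centred ellipsoid containing the body $Z$. John's theorem [6] gives
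$$\operatorname{ev}Z\le r^{r/2}\operatorname{vol}Z,\qquad\text{and}\qquad \operatorname{ev}Z\le\tfrac\pi2\operatorname{vol}Z\quad\text{if }r=2.\tag{3.1}$$
We recall the reason for the second inequality. If the least ellipse is the unit disc, John's conditions give a finite symmetric set of contact points $u_i$ with $\sum a_i\,u_i\otimes u_i=I$, $a_i\ge0$ and $\sum a_i=2$. The angles $\varphi_i$ between consecutive points are therefore at most $\pi/2$. The polygon they span has area $\frac12\sum\sin\varphi_i\ge2$.

The next lemma is the standard outer approximation of a sum of ellipsoids [13]. Its constant also occurs in the study of zeros of power series with bounded coefficients [1].

**LEMMA 3.1.** *If $Z\subset\mathbb R^r$ is a body and $c\in Z$, then*
$$\operatorname{ev}(Z+[c])\le h_r\operatorname{ev}Z,\qquad h_r^2=(1+r)(1+1/r)^r .$$

*Proof.* We may take $Z$ to be the unit ball and $c$ the first coordinate vector. The support function of $Z+[c]$ is
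$$\|\xi\|_2+|\xi_1|\le\big((1+1/r)\|\xi\|_2^2+(1+r)\xi_1^2\big)^{1/2}.$$
The right side is the support function of an ellipsoid of volume $h_r\operatorname{vol}Z$. □

Here $h_2=2.598\ldots$, $h_3=3.079\ldots$ and $h_4=3.493\ldots$ Thus $h_4<\beta^4$, but $h_2>\gamma^2$ and $h_3>\gamma^3$. In dimensions two and three we must use more of the structure of the method.

**LEMMA 3.2.** *Let $r\in\{2,3\}$ and $\ell\ge1$. Let $Z\subset\mathbb R^r$ be a body, $c_0\in Z$, and $A$ a linear map of $\mathbb R^r$. Suppose that vectors $\sigma_t,c_t\in\mathbb R^r$ and functionals $f_t$ satisfy, for $1\le i,t<\ell$,*
$$|f_i(\sigma_t)|\le f_t(\sigma_t)\le1,\qquad A\sigma_t\in f_t(\sigma_t)(Z+[c_0]),\qquad c_t=-A\sigma_t-\sum_{1\le j<t}f_j(\sigma_t)c_j .$$
*Then*
$$\operatorname{ev}\Big(Z+\sum_{0\le t<\ell}[c_t]\Big)\le\beta^{r(\ell+1)}\operatorname{ev}Z.\tag{3.2}$$

*Proof.* Since $c_t\in Z+\sum_{i<t}[c_i]$, Lemma 3.1 gives the factor $h_r^\ell$. As $(h_2/\beta^2)^3<2<\beta^2$ and $(h_3/\beta^3)^{20}<2<\beta^3$, this proves (3.2) for $r=2$, $\ell\le3$ and for $r=3$, $\ell\le20$.

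In the remaining cases, enlarge $Z$ to its least ellipsoid and take this to be the unit ball. Put $Y=Z+[c_0]$. We estimate
$$V=\operatorname{vol}\Big(Y+\sum_{t\ge1}[c_t]\Big).$$

*Removal of the damping.* Put $\theta_t=f_t(\sigma_t)$. Indices with $\theta_t=0$ have $c_t=0$ and can be deleted. For the others write $\sigma_t=\theta_t\xi_t$ and $y_t=A\xi_t$. Then
$$f_t(\xi_t)=1,\qquad|f_i(\xi_t)|\le1,\qquad y_t\in Y,\qquad c_t=-\theta_t\Big(y_t+\sum_{1\le i<t}f_i(\xi_t)c_i\Big).$$
Keep $A,\xi_t,f_t$ fixed, and regard the $\theta_t\in[0,1]$ as variables. When $\theta_i$ alone varies, each $c_t$ is a constant vector plus $\theta_ib_td$, where the $b_t$ are scalars and the vector $d$ does not depend on $t$.

Hence $Y+\sum[c_t]$ is the image of a fixed compact convex set in $\mathbb R^{r+1}$ under $(x,b)\mapsto x+\theta_ibd$. The lengths of its chords parallel to $d$ are convex in $\theta_i$, and so is $V$. This is the argument of Rogers and Shephard [12]. It follows that we need only bound $V$ when every $\theta_t$ is $0$ or $1$.

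Delete the zeros and renumber. At most $\ell-1$ indices remain, and
$$c_t=-AP_1\cdots P_{t-1}\xi_t,\qquad P_i=I-\xi_if_i .\tag{3.3}$$
In particular, all $c_t$ with $t\ge2$ lie in a hyperplane $H$ containing the range of $AP_1$.

*The case $r=2$, $\ell\ge4$.* Write $f_i(x)=\det(x,n_i)$. Then $P_ix=\det(\xi_i,x)n_i$, so $P_in_{i+1}=f_{i+1}(\xi_i)n_i$. For $t\ge2$, (3.3) gives $c_t=-\kappa_t\det(\xi_{t-1},\xi_t)An_1$ with $|\kappa_t|\le1$. Now $\det(a,b)n_1=f_1(a)b-f_1(b)a$ and $\det(\xi_1,n_1)=1$. Therefore
$$c_t=-\kappa_t\big(f_1(\xi_{t-1})y_t-f_1(\xi_t)y_{t-1}\big),\qquad \det(c_1,c_t)=\kappa_t\det(y_{t-1},y_t).\tag{3.4}$$
Adding the segments one at a time, we have
$$V=\operatorname{vol}Y+4\sum_{t\ge1}\max_{x\in Y}|\det(x,c_t)|+4\sum_{t\ge2}|\det(c_1,c_t)|,$$
because the other pairs of segments are parallel.

For $x,y,y'\in Y$,
$$|\det(x,y)|+|\det(x,y')|+|\det(y,y')|\le\operatorname{vol}Y .$$
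Indeed, the left side is the area of the star-shaped hexagon with vertices $\pm x,\pm y,\pm y'$, which lies in $Y$. By (3.4), each $t\ge2$ therefore contributes at most $4\operatorname{vol}Y$ to $V$.

The index $t=1$ contributes at most $12$, since two points of $Y$ have determinant at most $3$ in modulus. Also $\operatorname{vol}Y\le\pi+4$. By (3.1), the ratio of the ellipsoid volumes in (3.2) is at most
$$\tfrac12\big((4\ell-7)(\pi+4)+12\big).$$
For $\ell=4$ this is less than $38.2$, whereas $\beta^{10}>38.3$. Increasing $\ell$ by one adds less than $15$ to this bound and more than doubles $\beta^{2(\ell+1)}$.

*The case $r=3$, $\ell\ge21$.* By Lemma 3.1, $Y+[c_1]$ lies in an ellipsoid $E$ with $\operatorname{vol}E\le h_3^2\operatorname{vol}Z$. (Put $c_1=0$ if no index remains.) For $t\ge2$,
$$c_t\in(E\cap H)+\sum_{2\le i<t}[c_i].$$
Use coordinates in which $E$ is the unit ball. By Lemma 3.1 in the plane $H$, the set $(E\cap H)+\sum_{t\ge2}[c_t]$ has area at most $\pi h_2^{\ell-2}$. The body $E+\sum_{t\ge2}[c_t]$ lies in the cylinder of height $2$ over this set. Hence $V\le\frac32h_2^{\ell-2}\operatorname{vol}E$. By (3.1), the ratio in (3.2) is at most
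$$3^{3/2}\cdot\tfrac32\,h_3^2h_2^{\ell-2}<11h_2^\ell<\beta^{3\ell},$$
since $\beta^3/h_2>1.14$ and $\ell\ge21$. □

We now allow several such runs of corrections, and also small errors.

**LEMMA 3.3.** *Let $r\in\{2,3,4\}$, $T\ge1$ and $\mathcal N\subset\{0,\dots,T-1\}$. Consider vectors $g_1,\dots,g_r,c_0,\dots,c_{T-1}\in\mathbb R^r$. If $r\le3$, consider also a matrix $A$, vectors $\sigma_t$ and functionals $f_t$ $(0\le t<T)$. Put $Q_t=\sum_j[g_j]+\sum_{i<t}[c_i]$. Suppose that all entries of these data are bounded by $\Lambda$, and that the following conditions hold with error at most $\zeta$, the error in an inclusion being a distance.*

*(i) $c_t\in Q_t$ for all $t$, and $c_t=0$ for $t\in\mathcal N$.*

*(ii) If $r\le3$, $t\ge1$ and $t-1,t\notin\mathcal N$, then*
$$|f_i(\sigma_t)|\le f_t(\sigma_t)\le1\ \ (0\le i<T),\qquad A\sigma_t\in f_t(\sigma_t)Q_0,\qquad c_t=-A\sigma_t-\sum_{i<t}f_i(\sigma_t)c_i .$$

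*Then, with $C,\alpha>0$ depending only on $T$ and $\Lambda$,*
$$\operatorname{vol}Q_T\le r^{r/2}\beta^{r(T+1)}\operatorname{vol}Q_0+C\zeta^\alpha .$$

*Proof.* First let $\zeta=0$. If $Q_0$ is degenerate, add a small ball to all the $Q_t$ and pass to the limit at the end. For $r=4$, use Lemma 3.1 and (3.1).

For $r\le3$, split the complement of $\mathcal N$ into maximal runs of consecutive indices. Their lengths satisfy $\sum(\ell+1)\le T+1$. Lemma 3.2 applies to a run starting at $t_0$, with the body $Q_{t_0}$ and the map $A+\sum_{i\le t_0}c_if_i$. Hence $\operatorname{ev}Q_T\le\beta^{r(T+1)}\operatorname{ev}Q_0$, and (3.1) gives the assertion.

For $\zeta>0$ we use Łojasiewicz's inequality [2, Corollary 2.6.7]. It states that if $\Phi,\Psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\Phi$ vanishes wherever $\Psi$ does, then $|\Phi|\le C|\Psi|^\alpha$ for some $C,\alpha>0$.

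Take the box of all data bounded by $\Lambda$. Let $\Psi$ be the largest error in (i) and (ii), and let $\Phi$ be the positive part of $\operatorname{vol}Q_T-r^{r/2}\beta^{r(T+1)}\operatorname{vol}Q_0$. Both functions are continuous and semialgebraic; for $\Phi$, recall that the volume of a sum of segments is $2^r$ times a sum of absolute values of determinants. There are only finitely many choices of $r$ and $\mathcal N$, so the result follows. □

### Growth of the corrections

Let $(X,|\cdot|)$ be a real normed space. Given unit vectors $\sigma_k$, functionals $f_k$ of norm at most one, and vectors $c_k$, for $0\le k<m$, put
$$E_k=\sum_{i<k}c_if_i,\qquad Z_k=\sum_{i<k}[c_i],\qquad R_k=\max_{z\in Z_k}|z|\qquad(0\le k\le m).$$
We call these data a *$\delta$-orbit of length $m$*, where $\delta>0$, if
$$|f_i(\sigma_k)|\le f_k(\sigma_k)\qquad(i,k<m),\tag{3.5}$$
$$|c_k+E_k\sigma_k|\le\delta\qquad(k<m),\tag{3.6}$$
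$$|c_{k-1}+\tau_k\sigma_k|\le(\delta+R_k)\tau_k\quad\text{for some }\tau_k>0\qquad(1\le k<m).\tag{3.7}$$
We shall see that Algorithm 2.1 produces such an orbit between two restarts.

The operator norm of $E_k$ is at most $R_k$, and $E_k\sigma_l\in f_l(\sigma_l)Z_k$ for every $l$. In particular,
$$\operatorname{dist}(c_k,Z_k)\le\delta,\qquad R_{k+1}\le2R_k+\delta.\tag{3.8}$$
If $\delta+R_k\le1$, then (3.7) gives $|c_{k-1}|\le2\tau_k$. If also $c_{k-1}\ne0$, it follows that, for every subspace $U$,
$$\operatorname{dist}(\sigma_k,U)\le\frac{2\operatorname{dist}(c_{k-1},U)}{|c_{k-1}|}+\delta+R_k.\tag{3.9}$$

We measure $Z_k$ by a variant of the volume numbers of Banach space theory (see [11]):
$$v_r(k)=\sup\{\operatorname{vol}\phi(Z_k):\ \phi:X\to\ell_\infty^r\text{ linear, of norm at most }1\}.$$

**LEMMA 3.4.** *For $r\le3$, the set $Z_k$ lies within distance $Cv_{r+1}(k)^{1/(r+1)}$ of a subspace of dimension at most $r$.*

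*Proof.* Choose $z_1,\dots,z_{r+1}\in Z_k$ successively, each at the greatest possible distance $d_j$ from the span of its predecessors. The $d_j$ are nonincreasing, and we may assume $d_{r+1}>0$. By the Hahn–Banach theorem there are unit functionals $\phi_j$ with $\phi_j(z_j)=d_j$ and $\phi_j(z_i)=0$ for $i<j$. The image of $Z_k$ under $(\phi_1,\dots,\phi_{r+1})$ contains a cross-polytope of volume $2^{r+1}d_1\cdots d_{r+1}/(r+1)!$. This gives the required bound on $d_{r+1}$. □

**LEMMA 3.5.** *There is an absolute integer $T\ge1$ with the following property. Let $r\in\{2,3,4\}$ and $k+T\le m$. Suppose that*
$$R_k\le S,\qquad\delta\le\eta S,\qquad S\le\eta\le1 .$$
*If $r\le3$, suppose also that $Z_k$ lies within $\eta S$ of a subspace $U$ of dimension at most $r$. Then*
$$v_r(k+T)\le\tfrac12\gamma^{rT}v_r(k)+C\eta^\alpha S^r .$$

*Proof.* Since $\beta<\gamma$, we can fix $T$ such that
$$(r!)^2r^{r/2}\beta^{r(T+1)}\le\tfrac12\gamma^{rT}\qquad(r=2,3,4).\tag{3.10}$$
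By (3.8), $R_{k+T}\le CS$. We may therefore assume that $\eta$ is smaller than a suitable absolute constant. We may also assume $\dim X\ge r$.

Let $r\le3$, and enlarge $U$ to dimension $r$. By (3.8), $Z_{k+T}$ lies within $C\eta S$ of $U$. Choose an Auerbach basis of $U$, that is, a basis of unit vectors whose coordinate functionals have norm one. Extend these functionals to $X$ without increasing their norms. We obtain a contraction $\psi:X\to\ell^r_\infty$ and a map $\iota:\mathbb R^r\to U$ taking coordinate vectors to unit vectors, such that
$$|x-\iota\psi x|\le(r+1)\operatorname{dist}(x,U).$$

Let $\mathcal N=\{t:|c_{k+t}|\le\sqrt\eta\,S\}$. If $t\ge1$ and $t-1\notin\mathcal N$, then (3.9) gives
$$|\sigma_{k+t}-\iota\psi\sigma_{k+t}|\le C\sqrt\eta.\tag{3.11}$$
Choose $g_1,\dots,g_r\in\psi(Z_k)/S$ with the largest determinant. If this set is degenerate, do so in its span and complete the list with zeros. Then $Q_0=\sum[g_j]$ contains $\psi(Z_k)/S$, and $\operatorname{vol}Q_0\le r!\,v_r(k)/S^r$. Define
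$$c'_t=\psi c_{k+t}/S,\qquad\sigma'_t=\psi\sigma_{k+t},\qquad f'_t=f_{k+t}\circ\iota,\qquad A=\psi E_k\iota/S .$$
These data are bounded by an absolute constant. They satisfy condition (i) of Lemma 3.3 with error $C\sqrt\eta$, by (3.8) and the choice of $\mathcal N$. They satisfy (ii) with error $C\sqrt\eta$, by (3.5), (3.6), (3.11) and the inclusion $E_k\sigma_{k+t}\in f_{k+t}(\sigma_{k+t})Z_k$. Since $\psi(Z_{k+T})/S\subset Q_T$, that lemma gives
$$\operatorname{vol}\psi(Z_{k+T})\le r!\,r^{r/2}\beta^{r(T+1)}v_r(k)+C\eta^\alpha S^r.\tag{3.12}$$

Let $\phi:X\to\ell_\infty^r$ be any contraction. The set $\phi(Z_{k+T})$ lies within $C\eta S$ of $\phi\iota\psi(Z_{k+T})$, which is convex and has diameter at most $CS$. The entries of $\phi\iota$ have modulus at most one. Hence
$$\operatorname{vol}\phi(Z_{k+T})\le r!\operatorname{vol}\psi(Z_{k+T})+C\eta S^r .$$
Together with (3.10) and (3.12), this proves the assertion.

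If $r=4$, condition (ii) is absent. Taking $\mathcal N=\emptyset$, we obtain (3.12) in the same way for every contraction $\psi$, and this suffices. □

**LEMMA 3.6.** *There is an absolute constant $K\ge8$ such that every $\delta$-orbit of length $m$ with $K^2\delta\gamma^m\le1$ satisfies*
$$R_m\le K\delta\gamma^m .$$

*Proof.* All constants $C,\alpha$ below are independent of $K\ge8$, which is chosen last. Put
$$S_k=K\delta\gamma^k,\qquad\eta_k=(\gamma^{-k}+\gamma^{k-m})/K .$$
Then $\delta\le\eta_kS_k$ and $S_k\le\eta_k\le\frac14$. Consecutive $\eta_k$ differ by a factor at most $\gamma$. We have $R_0=0$, and by induction on $m$ we may assume that $R_k\le S_k$ for $k<m$.

*Step 1: the corrections lie near a line.* We prove, for $r=4,3,2$ in this order, that
$$v_r(k)\le C\eta_k^\alpha S_k^r\qquad(k<m).\tag{3.13}$$
Put $a_k=v_r(k)/S_k^r$, and apply Lemma 3.5 with $S=S_k$. For $r=4$ take $\eta=\eta_k$. For $r\le3$, Lemma 3.4 and the estimate already proved for $r+1$ allow us to take $\eta=\min\{1,C\eta_k^\alpha\}$, with $C\ge1$ and $\alpha\le1$. In either case,
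$$a_{k+T}\le\tfrac12a_k+C\eta_k^\alpha\qquad(k+T<m).$$
For $k<T$, (3.8) gives $R_k\le2^T\delta$, so $a_k\le C\eta_k^\alpha$. Decrease $\alpha$ so that $\gamma^{\alpha T}\le\frac32$. Induction on $k$ now yields $a_k\le6C\eta_k^\alpha$, which proves (3.13).

By (3.13) for $r=2$ and Lemma 3.4, we can fix $\alpha\le\frac12$ such that each $Z_k$, $k<m$, lies within $C\eta_k^{2\alpha}S_k$ of a line $U_k$ through the origin.

*Step 2: a scalar recurrence.* Put $\chi_k=\eta_k^\alpha S_k\ge\delta$. Consecutive $\chi_k$ differ by a bounded factor. Call $k$ *null* if $|c_k|\le\chi_k$, and regard negative indices as null. Call a non-null index $k$ a *repeat* if $k-1$ is non-null and at least one of $k-2$, $k-3$ is non-null. We claim that
$$|c_k|\le|c_{k-1}|+C\chi_k\qquad\text{if $k$ is a repeat.}\tag{3.14}$$

Let $i=k-1$ if $k-2$ is non-null, and $i=k-2$ otherwise. Both $i-1$ and $k-1$ are non-null. By (3.9), the unit vectors $\sigma_i$ and $\sigma_k$ lie within $C\eta_k^\alpha$ of the line $U_k$. So $|\sigma_k\pm\sigma_i|\le C\eta_k^\alpha$ for one choice of sign, and (3.6) gives
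$$|c_k|\le|E_k\sigma_i|+C\chi_k .$$
By (3.6) again,
$$|E_{i+1}\sigma_i|\le(1-f_i(\sigma_i))|c_i|+\delta\le|c_i|+\delta .$$
If $i=k-1$, this proves (3.14). If $i=k-2$, then $i$ is null, and $|E_k\sigma_i|\le\chi_i+\delta+|c_{k-1}|$. This proves (3.14) in that case too.

For a scalar sequence $g$, define
$$L_k(g)=\begin{cases}0&\text{if $k$ is null},\\ g_{k-1}&\text{if $k$ is a repeat},\\ g_0+\dots+g_{k-1}&\text{otherwise.}\end{cases}$$
By (3.8) and (3.14), the sequence $g_k=|c_k|$ satisfies
$$g_k\le L_k(g)+C\chi_k.\tag{3.15}$$

*Step 3: solution of the recurrence.* Fix $i<m$, and consider the sequence with $g_k=0$ for $k<i$, $g_i=1$, and $g_k=L_k(g)$ for $k>i$. Split the non-null indices in $(i,m)$ into maximal runs. Let $\Gamma$ be the sum of all terms preceding a run of length $\ell$.

The first term of the run is at most $\Gamma$, the second is at most $2\Gamma$, and all later indices are repeats. Hence the sum up to the end of the run is at most
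$$2\ell\,\Gamma\le\gamma^{\ell+2}\Gamma .$$
If exactly one null index separates the run from the preceding run, its second index is also a repeat. The bound then improves to
$$(\ell+1)\Gamma\le\gamma^{\ell+1}\Gamma .$$
Here we used $j^3\le3^j$ for positive integers $j$, and $2<\gamma^2$. Each run after the first thus costs at most a factor $\gamma$ for each of its own indices and each null index just before it. It follows that $\sum_{k<m}g_k\le\gamma^{m-i+1}$.

The $L_k$ are linear with nonnegative coefficients. By superposition in (3.15),
$$R_m\le\sum_{k<m}|c_k|\le C\sum_{i<m}\gamma^{m-i}\chi_i=CS_m\sum_{i<m}\eta_i^\alpha\le CK^{-\alpha}S_m .$$
Choosing $K$ so that $CK^{-\alpha}\le1$ completes the induction. □

*Proof of Theorem 3.1.* The iterates do not change if $F$ is replaced by $J(x^*)^{-1}F$. So we may assume that $x^*=0$ and $J(0)=I$. Introduce the norm
$$|x|=\max\{\|x\|_\infty,\ \|x\|/M\}.$$
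It satisfies $|x|\le\|x\|\le M|x|$, so the corresponding operator norms satisfy $|G|\le M\|G\|$. Moreover $\theta_k=\|s_k\|_\infty/|s_k|$. Put
$$\sigma_k=\frac{s_k}{|s_k|},\qquad c_k=\frac{F(x^{k+1})}{|s_k|},\qquad f_k=\pm\langle e_{j_k},\cdot\rangle,$$
with the sign chosen so that $f_k(s_k)>0$. Then (2.1) reads $B_{k+1}=B_k+c_kf_k$, and (3.5) holds.

Take $c=1/(2K^2)$, and put
$$\varepsilon=\|x^0\|,\qquad\delta=2M\varepsilon,\qquad\Delta=K\delta\gamma^q .$$
Then $K^2\delta\gamma^q\le1$ and $\delta\le\Delta\le\frac18$. Write $\hat J_k=\int_0^1J(tx^k)\,dt$, so that $F(x^k)=\hat J_kx^k$. By (2.2), the algorithm can stop inside the unit ball only at $0$. We consider the iterations before any such stop. We have
$$x^{k+1}=B_k^{-1}(B_k-\hat J_k)x^k,\tag{3.16}$$
which gives $\|x^1\|\le\frac32\varepsilon^2/(1-\varepsilon)\le2\varepsilon^2$.

Let $1\le m<q$. Suppose that $x^0,\dots,x^m$ are defined, that $\|x^k\|\le\varepsilon$ for $k\le m$, and that $|x^m|\le2\varepsilon^2$. For $k<m$, let $\bar J_k$ be the mean of $J$ on $[x^k,x^{k+1}]$. Since $B_k=B_0+E_k$,
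$$c_k+E_k\sigma_k=(\bar J_k-B_0)\sigma_k,\qquad\|\bar J_k-B_0\|\le2\varepsilon .$$
This proves (3.6). Also $c_{k-1}=-\tau_kB_k\sigma_k$ with $\tau_k=|s_k|/|s_{k-1}|$, and $|B_k-I|\le\delta+R_k$. This proves (3.7).

Lemma 3.6 now gives $|B_m-I|\le2\Delta$, so $B_m$ is invertible. As $|\hat J_m-I|\le\Delta$, (3.16) yields
$$|x^{m+1}|\le4\Delta|x^m|\le2\varepsilon^2,\qquad\|x^{m+1}\|\le2M\varepsilon^2\le\varepsilon/2.\tag{3.17}$$
By induction, the first $q$ iterations are well defined and $\|x^q\|\le\|x^0\|/2$.

The same argument applies after each restart, so $x^k\to0$. The successive values of $\varepsilon$ and $\Delta$ tend to zero. The bound on the Newton step and the first inequality in (3.17) then give Q-superlinear convergence. □

*Remark.* The constant $c$ is not explicit, because of Lemma 3.3. If Lemma 3.6 is replaced by the bound $R_m\le(2^m-1)\delta$, which follows from (3.8), the last proof gives the explicit estimate $\rho\ge2^{-q-3}/M$.

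## 4. SHARPNESS RESULTS

**THEOREM 4.1.** *Let $p,q\ge2$ be integers, and put $\gamma_p=(3-2^{2-p})^{1/3}$.*

*a) In setting (H), if $M^2\ge2p+2$ and $\dim X\ge M^2/2+p+q+2$, then*
$$\rho\le C\sqrt p\,M^{-1}\gamma_p^{-q}.$$

*b) In setting (∞), if $n\ge p+q+2$, then $\rho\le C\gamma_p^{-q}$.*

*Whenever the stated bound is less than one, there are an admissible quadratic polynomial map and a starting point within that distance of $x^*$ for which some $B_k$ with $k<q$ is singular. Up to that iteration, all pivots are unique and no update is damped.*

We need two lemmas. The first describes the growth that we shall produce. For $0<\kappa\le1$ and $1\le i\le p$, put
$$u=e_0+\kappa\sum_{l=1}^pe_l,\qquad z^{(i)}=\kappa e_0+e_i-\kappa\sum_{1\le l\le p,\ l\ne i}e_l .$$
Given $i_0,\dots,i_\nu\in\{1,\dots,p\}$, define $w_0=0$, $\omega_0=1$, and
$$w_{t+1}=w_t+\omega_t(e_{i_t}-\kappa e_0)\quad(t\ge0),\qquad\omega_t=-\langle w_t,z^{(i_t)}\rangle\quad(t\ge1).\tag{4.1}$$
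Note that $\langle w_t,u\rangle=0$ for all $t$.

**LEMMA 4.1.** *For every $\nu\ge0$, one can choose $\kappa\in(\frac12,1)$ and the indices $i_t$ so that*
$$\omega_0<\omega_1<\dots<\omega_\nu,\qquad\omega_\nu\ge\tfrac13\gamma_p^{3\nu}.$$

*Proof.* First take $\kappa=1$, and let $i_t$ minimize the coordinate $w_t(i)$ over $1\le i\le p$. Put
$$W_t=\sum_{i\ge1}w_t(i)=\omega_0+\dots+\omega_{t-1}.$$
For $t\ge1$, induction gives nonnegative coordinates $w_t(1),\dots,w_t(p)$ and
$$\omega_t=2\big(W_t-w_t(i_t)\big)\ge W_t .$$
Thus $W_{t+1}\ge2W_t$. Since $\omega_1=2$, the $\omega_t$ increase strictly.

If $t<p$, then $w_t(i_t)=0$. If $t\ge p$, some index was not used in the last $p-1$ updates, so $w_t(i_t)\le W_{t-p+1}\le2^{1-p}W_t$. Therefore $W_{t+1}\ge\gamma_p^3W_t$, and
$$\omega_\nu\ge\tfrac12W_{\nu+1}\ge\tfrac12\gamma_p^{3\nu}.$$
Now keep the indices fixed and take $\kappa<1$ close to $1$. □

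The second lemma gives a condition under which prescribed directions are the steps of the method.

**LEMMA 4.2.** *Let $\sigma_0,\dots,\sigma_{m+1}\in X$. For $k\le m$, suppose that coordinate $j_k$ of $\sigma_k$ equals $1$ and that the others have modulus less than $1$. Given nonzero numbers $\lambda_0,\dots,\lambda_m$, put*
$$D_0=I,\qquad D_{k+1}=D_k(I+\lambda_k\sigma_{k+1}\otimes e_{j_k}),\qquad\pi_k=1+\lambda_k\langle e_{j_k},\sigma_{k+1}\rangle .$$
*Suppose that $\pi_k\ne0$ for $k<m$, and that $A$ is an invertible operator with*
$$A\sigma_k=D_{k+1}\sigma_k\qquad(0\le k\le m).\tag{4.2}$$
*Apply the undamped method without restarts to $Ay=0$, starting from $B_0=I$ and $y^0=-\tau_0A^{-1}\sigma_0$, where $\tau_0\ne0$. Then $s_k$ is a nonzero multiple of $\sigma_k$ for $k\le m$, and $B_k=D_k$ for $k\le m+1$.*

*Proof.* Suppose that $B_k=D_k$ and $Ay^k=-\tau_kD_k\sigma_k$ with $\tau_k\ne0$. The operator $D_k$ is invertible, so $s_k=\tau_k\sigma_k$ and the pivot is $j_k$. By (4.2),
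$$Ay^{k+1}=\tau_k(D_{k+1}-D_k)\sigma_k=\tau_k\lambda_kD_k\sigma_{k+1}.$$
Hence $B_{k+1}=D_{k+1}$. Since $D_{k+1}\sigma_{k+1}=\pi_kD_k\sigma_{k+1}$, the induction continues for $k<m$ with $\tau_{k+1}=-\tau_k\lambda_k/\pi_k$. □

*Proof of Theorem 4.1.* Let $\nu=\lfloor(q-2)/3\rfloor$ and $m=3\nu$, so that $m+1<q$. Take $\kappa$ and the $i_t$ from Lemma 4.1. Put $\mu=M/2$ in both settings.

*Step 1: the directions.* Choose unit vectors
$$a_*,\qquad a_0,\dots,a_\nu,\qquad b_0,\dots,b_\nu,\qquad d_0,\dots,d_{\nu-1}$$
whose supports are disjoint from one another and from $\{0,\dots,p\}$. Each of $a_*$ and $a_0$ is a normalized sum of $\lfloor\mu^2\rfloor+1$ basis vectors, and the others are basis vectors. The hypotheses on the dimension make this possible. All coordinates of $\mu a_*$ and $\mu a_0$ have modulus less than one.

Let $\eta>0$ be small. Put $\mu_0=\mu$, $\mu_t=\frac12$ for $t\ge1$, and $\sigma_{-1}=u$. Within the ranges of Lemma 4.2, define
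$$\begin{aligned}
\sigma_{3t}&=z^{(i_t)}+\mu_ta_t,&\quad j_{3t}&=i_t,&\quad\lambda_{3t}&=-\omega_t/(\kappa\omega_\nu),\\
\sigma_{3t+1}&=\sigma_{3t-1}+\eta b_t,&j_{3t+1}&=0,&\lambda_{3t+1}&=(1+\kappa\lambda_{3t})^{-1}-1,\\
\sigma_{3t+2}&=\sigma_{3t+1}+\eta^2d_t,&j_{3t+2}&=0,&\lambda_{3t+2}&=\eta^3 .
\end{aligned}$$
The conditions on the coordinates of the $\sigma_k$ hold, and
$$\pi_{3t}=1-\omega_t/\omega_\nu,\qquad\pi_{3t+1}=1/\pi_{3t},\qquad\pi_{3t+2}=1+\kappa\eta^3 .$$
Thus $D_0,\dots,D_m$ are invertible and $D_{m+1}$ is singular. Every $D_k$ fixes all the vectors $a_*,a_t,b_t,d_t$.

*Step 2: the linear operator.* Put $A=I-G$, where
$$Ga_t=-\mu_t^{-1}(D_{3t+1}-I)z^{(i_t)}\qquad(0\le t\le\nu),$$
$$Gb_t=-\eta\lambda_{3t+1}d_t,\qquad Gd_t=-\eta D_{3t+2}\sigma_{3t+3}\qquad(0\le t<\nu),$$
and $G$ vanishes on the orthogonal complement of these vectors.

Equation (4.2) for $k=3t$ is immediate. It also holds for $k=-1$, since $Au=u$. Assume it for $k=3t-1$, where $t<\nu$. Using $(1+\lambda_{3t+1})\pi_{3t}=1$, we obtain
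$$\begin{aligned}
D_{3t+2}\sigma_{3t+1}&=(1+\lambda_{3t+1})D_{3t+1}\sigma_{3t+1}+\eta^2\lambda_{3t+1}d_t\\
&=D_{3t}\sigma_{3t-1}+\eta b_t+\eta^2\lambda_{3t+1}d_t=A\sigma_{3t+1},
\end{aligned}$$
and then
$$D_{3t+3}\sigma_{3t+2}=D_{3t+2}\sigma_{3t+1}+\eta^2d_t+\eta^3D_{3t+2}\sigma_{3t+3}=A\sigma_{3t+2}.$$
This proves (4.2) for all $k\le m$.

Now let $\eta\to0$. We have $\lambda_{3t}=\lambda_0\omega_t$, $\lambda_{3t+1}\pi_{3t}=-\kappa\lambda_{3t}$ and $\langle w_t,u\rangle=0$. Induction on $t$ therefore gives
$$D_{3t}\to I+\lambda_0u\otimes w_t,\qquad D_{3t+1}\to I+\lambda_0u\otimes(w_t+\omega_te_{i_t}).$$
By (4.1), $Ga_t\to0$ for $t\ge1$. Clearly $Gb_t\to0$ and $Gd_t\to0$. Hence
$$G\to-\lambda_0\mu^{-1}u\otimes a_0 .$$

Put $\varepsilon=8|\lambda_0|\,\|u\|/\mu$. Fix $\eta$ so small that $\|G\|<\varepsilon/4$ and, in setting (H), $\|\sigma_k\|^2\le p+2$ for $k\ge1$. By Lemma 4.1 and $3\nu\ge q-4$,
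$$\varepsilon\le C\|u\|M^{-1}\gamma_p^{-q}.\tag{4.3}$$
Here $\|u\|\le\sqrt{p+1}$ in setting (H), and $\|u\|=1$ in setting (∞).

It remains to prove $\rho\le4\varepsilon$ by means of an example of the stated kind. The inequality is trivial if $\varepsilon>1$. So assume $\varepsilon\le1$. Then $A$ is invertible and $\|A^{-1}\|\le\frac43$.

*Step 3: the quadratic map.* On $\Omega=X$, define
$$F(x)=Ax+\varepsilon^{-1}\langle a_*,x\rangle Gx,\qquad x^*=0 .$$
Then $J(0)=A$, and $F$ is admissible because
$$\|A^{-1}(J(x)-J(x'))\|\le2\varepsilon^{-1}\|A^{-1}\|\,\|G\|\,\|x-x'\|\le\|x-x'\| .$$
The operator $G$ annihilates $a_*$ and maps $X$ into $X_0=a_*^\perp$. On $X_0$ we have $F=A$. Take
$$\tau_0=\varepsilon/\mu,\qquad y^0=-\tau_0A^{-1}\sigma_0\in X_0,\qquad x^0=\varepsilon a_*+y^0 .$$
In both settings $\|\sigma_0\|\le M=2\mu$, so $\|x^0\|\le4\varepsilon$. Direct computation gives
$$F(x^0)=x^0,\qquad B_0=J(x^0)=I+\varepsilon^{-1}Gy^0\otimes a_*,\qquad s_0=\tau_0(\sigma_0-\mu a_*).$$
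The first pivot is therefore $i_0$, the pivot coordinate of $s_0$ is $\tau_0$, and $x^1=y^0+\tau_0\sigma_0\in X_0$.

In setting (H) we have $\|\sigma_0-\mu a_*\|^2\le p+1+M^2/2\le M^2$, and $\|\sigma_k\|^2\le p+2\le M^2$ for $k\ge1$. So no step in these directions is damped, in either setting.

From $x^1$ onward, the iteration stays in $X_0$ and coincides with that of Lemma 4.2, with
$$B_k=D_k+\varepsilon^{-1}Gy^0\otimes a_*\qquad(k\le m+1).$$
This operator is block triangular with respect to $X=\mathbb Ra_*\oplus X_0$, and it is invertible exactly when $D_k$ is. Thus $B_{m+1}$ is singular, and $\rho\le4\varepsilon$. The theorem follows from (4.3). □

*Remark.* The failure does not depend on exact singularity. Keep $\eta$ and $\varepsilon$ fixed, and perturb $\lambda_m$ slightly. This changes $G$ only on $a_\nu$, and only slightly, so $F$ remains admissible. Now $B_{m+1}$ is invertible, $\tau_m$ is unchanged, and
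$$s_{m+1}=-(\tau_m\lambda_m/\pi_m)\,\sigma_{m+1}.$$
Letting $\pi_m\to0$, we obtain examples in which an iterate $x^k$ with $k\le q$ is arbitrarily far from $x^*$.

## 5. CONSEQUENCES FOR INFINITE DIMENSIONAL AND LARGE-SCALE PROBLEMS

**THEOREM 5.1.** *There are absolute constants $c,C>0$ such that the following hold for every $q\ge2$.*

*a) In an infinite-dimensional separable Hilbert space, if $M^2\ge2\log_2q+6$, then*
$$\frac{c}{M\,3^{q/3}}\le\rho\le\frac{C\sqrt{\log q}}{M\,3^{q/3}} .$$

*b) For the undamped method in Euclidean $\mathbb R^n$, if $n\ge6q$, then*
$$\frac{c}{\sqrt n\;3^{q/3}}\le\rho\le\frac{C\sqrt{\log q}}{\sqrt n\;3^{q/3}} .$$

*c) For the undamped method in $\mathbb R^n$ with the maximum norm, if $n\ge3q$, then*
$$c\,3^{-q/3}\le\rho\le C\,3^{-q/3}.$$

*Proof.* The lower bounds follow from Theorem 3.1. For the upper bounds, apply Theorem 4.1 with $p=\lceil\log_2q\rceil+1$. Then $2\le p\le q$, $2p+2\le2\log_2q+6$, and
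$$\gamma_p^{-q}\le3^{-q/3}\Big(1-\frac2{3q}\Big)^{-q/3}\le C\,3^{-q/3}.$$
In *b)* take $M=\sqrt n$. The remaining hypotheses of Theorem 4.1 follow from $2p+2\le p+q+2\le3q$. □

Theorems 3.1 and 4.1 have two further consequences in infinite dimension. First, fix $M$ with $M^2\ge6$ and put $p=\lfloor M^2/2\rfloor-1$. Then
$$(3-2^{2-p})^{1/3}\le\liminf_{q\to\infty}\rho^{-1/q}\le\limsup_{q\to\infty}\rho^{-1/q}\le3^{1/3}.$$
The two bounds differ by an amount that is exponentially small in $M^2$.

Second, no update in our examples is damped, so they are also examples for the method with $\theta_k\equiv1$. Letting $M\to\infty$ shows that this method has worst-case radius zero in infinite-dimensional Hilbert space, for every $q\ge2$. The damping introduced in [5] therefore cannot simply be omitted if the radius is to depend only on the constants in the assumptions.

## 6. CONCLUSIONS

The radius of order $(1+M)^{-q}$ that results from [5] can be enlarged to $cM^{-1}3^{-q/3}$. In a bound valid for all $M$, $q$ and dimensions, neither the power of $M$ nor the base $3^{1/3}$ can be improved, even for quadratic maps. For the undamped method in Euclidean $\mathbb R^n$ with a fixed period $q\ge2$, the worst-case radius has exact order $n^{-1/2}$ as $n\to\infty$. In the maximum norm, its order does not depend on $n$.

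These are worst-case results for Algorithm 2.1 in exact arithmetic. They do not cover the step-length control and the singularity tests used in the experiments of [5].

Two questions remain open. We do not know whether the factor $\sqrt{\log q}$ in Theorem 5.1 *a)* and *b)* can be removed. In our examples it is the Euclidean length of the vector $u$. We have also not determined the exact exponential rate for a fixed value of $M$.
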